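# Counting the Hypotheses of a 'Similarity Learning' IBL Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The instance-based learners *VS-CBR* and *CB2* represent a hypothesis by a list of cases, and many different lists represent the same hypothesis. This paper asks how much information a case base really carries. The hypotheses are the Voronoi cells of a point in the $n$-dimensional Hamming cube, and we show that there are $n^{\Theta(\varphi^n)}$ such cells, where $\varphi$ is the golden ratio. On a $k$-literal monomial over $N$ variables, the logarithm of the number of hypotheses is therefore of order $\varphi^k\log k$ for *CB2*. For *VS-CBR* it is of order $\varphi^N\log N$, however few variables are relevant. We then count the cells cut out by cases at a single distance from the positive exemplar. This also settles a counting problem in extremal set theory: for all $n\ge 2r\ge4$, there are $(n-2r+2)^{\Theta(\binom{2r}{r})}$ maximal intersecting $r$-uniform families on $n$ points. The previous general upper bound has a logarithm larger by a factor $\Omega(r/\log r)$.

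## 1 Introduction

An instance-based learning (IBL) algorithm is not given a hypothesis space in advance. The space arises from the way stored cases compete under the similarity measure, and even its size can be hard to see. Griffiths and Bridge [6] studied it for *VS-CBR* [15], which learns feature weights, and for *CB2*, which is given the correct weights. They compared the spaces for different targets by inclusion and left the size of the space of *CB2* open.

This paper asks how many bits are needed to describe what these algorithms have learnt. We determine the answer up to a constant factor. A case on $n$ features takes $n$ bits to write down, but the cases that matter constrain one another strongly. The main tool is a code (Theorem 7) in which each case is guessed from those already decoded and only the errors are recorded.

The closest work on the representation is that of Hajnal, Liu and Turán [7] and Anthony [1], who ask how few Boolean prototypes can represent a given function. Anthony relates representations with a single prototype in one class to covering designs. To our knowledge the functions with such a representation have not been counted.

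The closest work on the counting concerns set families. Using the inequality of Bollobás [3], Balogh *et al.* [2, Prop 2.2] bound the number of maximal intersecting $r$-uniform families by $\binom nr^{\frac12\binom{2r}{r}}$. Frankl and Kupavskii [5] bound the number of maximal cross-intersecting pairs by $\left(\binom na\binom nb\right)^{\binom{a+b}{a}}$. Both arguments write out a small generating family in full. Nagy and Patkós [11] find the order of the exponent of $n$ when $r$ is fixed and $n\to\infty$, and Ilinca and Kahn [9] find the logarithm of the number of pairs asymptotically when $n=a+b+1$. Our results give the order of the logarithm for all $n\ge 2r$, and for all $n\ge a+b$ when $a$ and $b$ are comparable.

## 2 Definitions

Logarithms are to base 2, $\varphi=(1+\sqrt5)/2$, and $F_1=F_2=1,F_3=2,\dots$ are the Fibonacci numbers. Implied constants are absolute unless they carry a subscript.

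We identify an $n$-bit description with a subset of $[n]=\{1,\dots,n\}$. We write $x\oplus v$ for $x$ with bit $v$ flipped, and $R\oplus v=\{x\oplus v:x\in R\}$. As in [6], $M_{N,k}$ is the set of conjunctions of exactly $k$ literals on $N$ bits, and the bits appearing in the conjunction are *relevant*. We assume $1\le k\le N$. The *hypothesis space* $H_t^L$ is the set of concepts that learner $L$ outputs on some sample labelled by $t$.

**Definition 1. Cell.** A non-empty set $S\subseteq[n]$ *captures* $x$ if $|x\cap S|\ge |S|/2$. The *cell* of a family $\mathcal S$ of non-empty sets is

$$V(\mathcal S)=\{x\subseteq[n] : \text{no } S\in\mathcal S\text{ captures }x\}.$$

$\mathcal V_n$ is the set of all cells, and $\mathcal V_n^*$ is the set of cells of families whose members all contain $n$.

$S$ captures $x$ exactly when $x$ is at least as close to $S$ as to $\emptyset$ in Hamming distance. So $V(\mathcal S)$ is the Voronoi cell of $\emptyset$ against the sites $\mathcal S$. Its complement is a disjunction of majority functions.

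A *subcube* is a set $Q=[A,S]=\{x:A\subseteq x\subseteq S\}$ with $A\subseteq S$. The bits in $S\setminus A$ are *free*, their number is the *dimension*, and the other bits are *fixed*. The *outer neighbours* of $x\in Q$ are the points $x\oplus v$ with $v$ fixed. Distinct pairs $(x,v)$ give distinct outer neighbours, and $\partial Q$ is the set of all of them.

**Definition 2. Separated collection.** A collection of subcubes is *separated* if any two points in different members differ in at least two bits.

A positive measure $\nu$ on the cube is *$\beta$-smooth* if $\nu(x)\le\beta\,\nu(x\oplus v)$ for all $x$ and $v$. We write $\nu(G\mid R)=\nu(G\cap R)/\nu(R)$ and $\mu_p(x)=p^{|x|}(1-p)^{n-|x|}$.

## 3 The Learning Algorithms *VS-CBR* and *CB2*

Both learners measure similarity by the number of agreements on a set $W$ of bits. They classify $x$ as positive iff some stored positive exemplar is strictly more similar to $x$ than every stored negative exemplar.

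- *VS-CBR* stores the first positive example and all negative examples. Its set $W$ consists of the bits on which all positive examples in the sample agree.
- *CB2* stores every example. Its set $W$ consists of the relevant bits.

The following reduction is essentially [6, Propn 4].

**Proposition 3.** *For every $t\in M_{N,k}$,*

$$|H_t^{CB2}|=|\mathcal V_k|+1\qquad\text{and}\qquad |H_t^{VS\text{-}CBR}|\ge|\mathcal V_N^*|.$$

*The union of the spaces $H_t^{VS\text{-}CBR}$ over all $k$ and $t$ has at most $2^N|\mathcal V_N|+1$ members.*

*Proof.* A sample with no positive example gives the zero concept. This is not a cell, since every cell contains $\emptyset$.

Otherwise, complement bits so that the first positive example is $\emptyset$. The negative instances are then the sets containing a relevant bit. For both learners, $W$ includes the relevant bits and every positive exemplar is disjoint from $W$. A negative exemplar $S$ is at least as similar to $x$ as $\emptyset$ is iff $S\cap W$ captures $x$. The hypothesis is therefore the cell of the non-empty sets $S\cap W$.

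For *CB2* these can be any non-empty sets of relevant bits, which gives the first claim. For *VS-CBR*, number the bits so that $N$ is relevant. One positive example followed by sets containing $N$ then produces any cell in $\mathcal V_N^*$. The last claim holds because there are at most $2^N$ choices of first positive example. ∎

## 4 Direct Analysis of the Hypothesis Space

It remains to count cells. This section proves the main result.

**Theorem 4.** *As $n\to\infty$,*

$$(2-o(1))\,F_{n-4}\log n\;\le\;\log|\mathcal V_n^*|\;\le\;\log|\mathcal V_n|\;=\;O(\varphi^n\log n).$$

*In particular, both logarithms are $\Theta(\varphi^n\log n)$.*

### 4.1 Constructing many cells

We build $F_{n-4}$ negative exemplars, each of which can be varied without masking the variation of the others. They are indexed by reflected *Schreier sets*, whose enumeration by Fibonacci numbers is well known. The idea of attaching freely chosen points to each set of a core family comes from Erdős and Lovász [4].

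**Proposition 5.** $\log|\mathcal V_n^*|\ge(2-o(1))F_{n-4}\log n$.

*Proof.* Let $\mathcal T$ consist of the non-empty $T\subseteq[n]$ with $\max T+|T|=n-3$. Then

$$|\mathcal T|=\sum_{w\ge1}\binom{n-4-w}{w-1}=F_{n-4}.$$

For $T\in\mathcal T$ of size $w$, the set $P_T=\{v\in[n]:v>\max T\}$ has $w+3$ elements. Choose any two-element set $Y_T\subseteq P_T\setminus\{n\}$ and put $S_T=T\cup(P_T\setminus Y_T)$. This set contains $n$ and has size $2w+1$, so it captures $x$ iff $|x\cap S_T|\ge w+1$.

Consider $x=T\cup\{v\}$ with $v\in P_T$. It is captured by $S_T$ iff $v\notin Y_T$. It is not captured by $S_{T'}$ for any other $T'\in\mathcal T$, say of size $w'$:

- If $w'>w$, then $|x|\le w'$.
- If $w'\le w$, then $\max T\le\max T'$, so $T$ is disjoint from $P_{T'}$. Also $T'\not\subseteq T$, because either the two sets have equal size or $\max T'>\max T$. Hence $|x\cap S_{T'}|\le(w'-1)+1=w'$.

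Thus $x$ lies in the cell of $\{S_T:T\in\mathcal T\}$ iff $v\in Y_T$, and the cell determines every $Y_T$. It follows that

$$|\mathcal V_n^*|\ge\prod_{T\in\mathcal T}\binom{|T|+2}{2}.$$

At most $(10e)^{n/10}<1.4^n=o(F_{n-4})$ sets have size at most $n/10$. Every other $T$ contributes a factor of at least $n^2/200$. ∎

### 4.2 From cells to subcubes

For the upper bound we replace each necessary exemplar by a subcube. The relation $|S|=2|A|-1$ below also underlies Anthony's covering formula [1, Thm 5.1].

**Proposition 6.** *Every cell is $V(\{S_1,\dots,S_m\})$ for some separated collection of subcubes $[A_i,S_i]$ with $|S_i|=2|A_i|-1$.*

*Proof.* A set $S$ of size $2w$ captures $x$ iff one of the sets $S\setminus\{v\}$, $v\in S$, does, since both conditions say that $x$ contains a $w$-subset of $S$. So the cell is generated by sets of odd size. Take a minimal such family $S_1,\dots,S_m$, with $|S_i|=2w_i-1$.

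By minimality, some $x$ is captured by $S_i$ alone. Let $A_i$ be a $w_i$-subset of $x\cap S_i$. A set that captures $A_i$ also captures $x$, so $A_i$ too is captured by $S_i$ alone. For $i\ne j$ this gives

$$|A_j\setminus S_i|\ge w_j-w_i+1,\qquad |A_i\setminus S_j|\ge w_i-w_j+1.$$

These two sets of bits are disjoint and together have at least two elements. Each point of $[A_i,S_i]$ differs from each point of $[A_j,S_j]$ on all of them. ∎

We weight the subcubes by a product measure, as Tuza [14] does for set pairs. If $p=\varphi^{-2}$ then $1-p=\varphi^{-1}$, and

$$\mu_p([A_i,S_i])=p^{w_i}(1-p)^{n-2w_i+1}=\varphi^{-(n+1)} \tag{1}$$

whatever the value of $w_i$. Hence $m\le\varphi^{n+1}$, and listing the exemplars takes $O(n\varphi^n)$ bits. We must replace the factor $n$ by $\log n$.

### 4.3 Encoding a separated collection

Suppose a decoder knows one point $y$ of the next subcube and has to find the free bits. If $y\oplus v$ is an outer neighbour of an earlier subcube, then $v$ must be fixed. Otherwise the decoder guesses that $v$ is free. A wrong guess corresponds to an outer neighbour that has not been seen before, and the total measure of these is bounded.

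Section 5 needs a version in which the decoder also knows a set $G$ containing most of each subcube, so we prove that version. The point $y$ is named by its position in a shared random list, a standard device in communication complexity (see [8]).

**Theorem 7.** *Let $n\ge2$ and let $\nu$ be $\beta$-smooth. Let $u>0$, $\Lambda\ge1$ and $0\le\gamma\le1/8$, and let $G$ be a set of points with $\nu(G)\le\Lambda u$. Consider the separated collections in which every subcube $Q$ has dimension at most $d$ and satisfies*

$$\nu(Q)\ge u,\qquad \nu(G\mid Q)\ge1-\gamma .$$

*The logarithm of their number is $O_\beta\big(\Lambda\log(d+2)+\Lambda\gamma\log n\big)$.*

*Proof.* We may assume $G\neq\emptyset$. The encoder and decoder share independent points $z_1,z_2,\dots$ drawn from $\nu(\cdot\mid G)$. Fix a collection with $m$ members. We describe a message that determines it, and bound the expected length of the message.

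*Step 1: good points.* Let $Q$ be a member, let $z\in Q$, and let $0\le v\le n$. Write $R_v(z)$ for the subcube through $z$ whose free bits are the free bits of $Q$ lying in $[v]$. Thus $R_0(z)=\{z\}$ and $R_n(z)=Q$. Put $X_v(z)=\nu(G\mid R_v(z))$.

For each $v$ the sets $R_v(z)$ partition $Q$, and the partitions become finer as $v$ decreases. So when $z$ has law $\nu(\cdot\mid Q)$, the sequence $X_n,\dots,X_0$ is a martingale ending in the indicator of $G$. Its increments are orthogonal, which gives

$$\mathbb E\sum_{v=1}^n(X_v-X_{v-1})^2=\operatorname{Var}X_0\le\gamma. \tag{2}$$

Let $\Gamma_Q$ be the set of $z\in Q$ with $X_v(z)\ge3/4$ for every $v$. Then $\Gamma_Q\subseteq G$. Doob's maximal inequality, applied to $1-X_v$, gives $\nu(\Gamma_Q\mid Q)\ge1-4\gamma\ge1/2$. The disjoint sets $\Gamma_Q$ therefore satisfy $\nu(\Gamma_Q\mid G)\ge1/(2\Lambda)$, and $m\le2\Lambda$.

*Step 2: naming one point of each subcube.* Number the members $Q_1,\dots,Q_m$ in the order in which the shared list first enters their sets $\Gamma_Q$. Let the entry times be $\tau_1<\dots<\tau_m$, and put $\tau_0=0$ and $y_j=z_{\tau_j}$.

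The message gives $m$ in unary and each gap $g=\tau_j-\tau_{j-1}$ in a self-delimiting code of at most $2\log g+1$ bits. The $j$-th gap has mean at most $2\Lambda/(m-j+1)$. By Jensen's inequality,

$$\mathbb E\sum_j\log(\tau_j-\tau_{j-1})\le\log\frac{(2\Lambda)^m}{m!}\le2\Lambda\log e .$$

So this part of the message has expected length $O(\Lambda)$.

From now on, condition on which set $\Gamma_Q$, if any, contains each $z_i$. This fixes the numbering. The point $y_j$ then has law $\nu(\cdot\mid\Gamma_{Q_j})$, which is pointwise at most $2\nu(\cdot\mid Q_j)$.

*Step 3: guessing the free bits.* Suppose the decoder has found $Q_1,\dots,Q_{j-1}$. It forms

$$G_j=G\setminus(\partial Q_1\cup\dots\cup\partial Q_{j-1}).$$

By separation, $G_j\cap Q_j=G\cap Q_j$. The decoder treats $v=1,\dots,n$ in turn, and the message corrects each wrong guess as it occurs. At step $v$ it therefore knows $R=R_{v-1}(y_j)$. It guesses that $v$ is free iff

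$$\nu(G_j\mid R\oplus v)\ge1/2 .$$

A *miss* is a free bit guessed to be fixed. At a miss, $R_v(y_j)$ is the union of $R$ and $R\oplus v$. The density of $G$ is at least $3/4$ in the first and below $1/2$ in the second. The second carries at least a fraction $1/(1+\beta)$ of the measure of the union. Hence $X_{v-1}-X_v\ge1/(4(1+\beta))$. By (2), the expected number of misses is at most $32(1+\beta)^2\gamma$ for each $j$, and so is $O_\beta(\Lambda\gamma)$ in total.

A *false alarm* is a fixed bit guessed to be free. If $R$ produces a false alarm at $v$, then

$$\nu(R)\le\beta\,\nu(R\oplus v)\le2\beta\,\nu\big(G_j\cap(R\oplus v)\big).$$

As $v$ ranges over the fixed bits and $R$ over the parts of the corresponding partition of $Q_j$, the sets $R\oplus v$ partition $\partial Q_j$. So the expected number of false alarms for $Q_j$ is at most $4\beta\,\nu(G_j\cap\partial Q_j)/u$. The sets $G_j\cap\partial Q_j$ are disjoint subsets of $G$, by the definition of $G_j$. The expected total is therefore at most $4\beta\Lambda$.

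*Step 4: correcting the guesses.* For each $j$, the message gives the numbers of misses and false alarms in unary. It names each miss using $\lceil\log n\rceil$ bits. For each false alarm, in order, it gives the number of free bits that precede it, using $\lceil\log(d+1)\rceil$ bits.

This identifies the false alarms. A guess of 'free' is wrong exactly when the first unused entry of the list equals the number of free bits found so far. Indeed, if the guess is right, every later false alarm is preceded by more free bits than this.

The whole message has expected length at most some $E=O_\beta(\Lambda\log(d+2)+\Lambda\gamma\log n)$ that does not depend on the collection. By Markov's inequality and averaging, there is one shared list for which at least half of the collections have messages of length at most $2E$. Given the list, the message determines the collection. Hence there are at most $2^{2E+2}$ collections. ∎

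*Proof of Theorem 4.* The lower bound is Proposition 5. By Proposition 6 and (1), each cell is determined by a separated collection of subcubes of $\mu_p$-measure $\varphi^{-(n+1)}$, where $p=\varphi^{-2}$. This measure is $\varphi$-smooth. Apply Theorem 7 with $G$ the whole cube, $\gamma=0$, $d=n$ and $\Lambda=1/u=\varphi^{n+1}$. ∎

Proposition 3 now gives the sizes of the hypothesis spaces.

**Corollary 8.** *Uniformly over $1\le k\le N$ and $t\in M_{N,k}$,*

$$\log|H_t^{CB2}|=\Theta\big(\varphi^k\log(k+1)\big),\qquad \log|H_t^{VS\text{-}CBR}|=\Theta\big(\varphi^N\log(N+1)\big).$$

*The second estimate also holds for the union of the spaces over any non-empty set of such targets.*

A consistent learner reaches error $\epsilon$ with confidence $1-\delta$ from $O\big((\log|H_t^L|+\log\frac1\delta)/\epsilon\big)$ examples [6, Thm 2]. Corollary 8 gives the exact order of this bound. For *CB2* it is exponentially smaller than the bound $\frac{2^k}{\epsilon}\ln\frac{2^k}{\delta}$ of [6, Propn 7], as Griffiths and Bridge expected, but it is still exponential in $k$.

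For *VS-CBR*, the spaces for $M_{N,1},\dots,M_{N,N}$ form an increasing chain [6, Cor 5], which was offered as an explanation of why short monomials are learnt faster. Corollary 8 shows that the resulting bound changes by at most a constant factor along the whole chain.

## 5 Constituent Analysis of the Hypothesis Space

The negative exemplars fall into *shells* according to their distance from the positive exemplar. We now ask how much information one shell can carry. Let $\mathcal V_{n,s}$ be the set of cells of families of $s$-element sets.

For a family $\mathcal B$ of $b$-subsets of $[n]$, let $\mathcal B^\perp$ be the family of $a$-subsets that meet every member of $\mathcal B$. Let $P(n,a,b)$ be the number of distinct families $\mathcal B^\perp$. This is the number of maximal cross-intersecting pairs consisting of an $a$-uniform and a $b$-uniform family, with empty families allowed.

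Take $a=\lceil s/2\rceil$, and let $\mathcal B$ consist of the complements of the $s$-sets in $\mathcal S$. A point lies in $V(\mathcal S)$ iff all its $a$-subsets lie in $\mathcal B^\perp$. So the cell and $\mathcal B^\perp$ determine each other, and

$$|\mathcal V_{n,s}|=P(n,\lceil s/2\rceil,n-s). \tag{3}$$

**Theorem 9.** *Fix $0<\alpha\le1/2$. For all positive integers $a,b$ with $\min(a,b)\ge\alpha(a+b)$, and all $n\ge a+b$,*

$$\log P(n,a,b)=\Theta_\alpha\!\left(\binom{a+b}{a}\log(n-a-b+2)\right).$$

Throughout the proof we write $\ell=a+b$, $d=n-\ell$ and $K=\binom{\ell}{a}$.

An *$(a,b)$-system* is a collection of subcubes $Q_i=[A_i,[n]\setminus B_i]$ with $|A_i|=a$ and $|B_i|=b$, such that $A_i\cap B_j=\emptyset$ iff $i=j$. Each $Q_i$ has dimension $d$. The collection is separated, since points of $Q_i$ and $Q_j$ differ on the disjoint non-empty sets $A_i\cap B_j$ and $A_j\cap B_i$.

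### 5.1 Locating the subcubes

A system can fill only a small part of the cube, so taking $G$ to be the whole cube is now wasteful. We first find a small set $G$ that is cheap to describe.

Put $\eta=\alpha/8$ and

$$\nu(x)=\int_\eta^{1-\eta}\mu_p(x)\,dp .$$

This measure is $\beta$-smooth with $\beta=1/\eta$. Every member of an $(a,b)$-system has measure

$$u=\int_\eta^{1-\eta}p^a(1-p)^b\,dp\;\ge\;\frac1{2(\ell+1)K}\;\ge\;\frac1{4\ell K}. \tag{4}$$

To check this, note that the integral over $[0,1]$ is $1/((\ell+1)K)$. Under the corresponding Beta distribution, $1/p$ and $1/(1-p)$ have means $(\ell+1)/a$ and $(\ell+1)/b$, both at most $2/\alpha$. By Markov's inequality, each omitted interval has probability at most $1/4$.

The selection procedure below follows the container arguments of Kleitman and Winston [10] and Sapozhenko [13].

**Proposition 10.** *For $0<\gamma\le1/8$ there is a family $\mathcal G$ of sets of points such that:*

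1. *$\log|\mathcal G|=O_\alpha\big(K+\frac{K}{\gamma\ell}\log\binom nd\big)$;*
2. *every $G\in\mathcal G$ has $\nu(G)=O_\alpha(Ku)$;*
3. *for every $(a,b)$-system, some $G\in\mathcal G$ satisfies $\nu(G\mid Q)\ge1-\gamma$ for all its members $Q$.*

*Proof.* Fix a system and put $\theta=\alpha\ell/4$.

*Step 1: sensitive points.* Let $f(x)=1$ if $x$ contains some $A_i$, and $f(x)=0$ otherwise. Let $s_f(x)$ be the number of bits $v$ with $f(x\oplus v)\ne f(x)$, and let $U=\{x:s_f(x)\ge\theta\}$. Since $f$ is monotone, the Margulis–Russo formula [12] states that

$$\frac{d}{dp}\sum_x\mu_p(x)f(x)=\sum_x\mu_p(x)s_f(x).$$

Integrating gives $\sum_x\nu(x)s_f(x)\le1$, so $\nu(U)\le1/\theta$.

We claim that every $x\in Q_i$ has at least $\theta$ outer neighbours in $U$. For $v\in A_i$ we have $f(x\oplus v)=0$, because this point avoids $B_i$ and does not contain $A_i$. For $v'\in B_i$ we have $f(x\oplus v')=1$. Consider the $a\times b$ matrix with entries $f(x\oplus v\oplus v')$.

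- If at least half the entries are 1, then at least $a/4$ rows contain at least $b/4$ ones. For each such row, $x\oplus v\in U$.
- Otherwise, at least $b/4$ columns contain at least $a/4$ zeros. For each such column, $x\oplus v'\in U$.

Since $a/4$ and $b/4$ are at least $\theta$, this proves the claim.

*Step 2: selection.* Start with $Z=\emptyset$ and scan the members of the system in an order fixed in advance on all subcubes. When $Q$ is reached, call $x\in Q$ *poor* if fewer than $\theta/2$ of its outer neighbours lie in the current $Z$. Let $\pi_Q$ be the measure of the poor points.

If $\pi_Q>\gamma u$, *select* $Q$ and add all outer neighbours of its poor points to $Z$. Label each newly added point with the set of $\ell$ fixed bits of $Q$.

A selection increases $\nu(Z)$ by at most $\beta\ell\pi_Q$. By Step 1, it increases $\nu(Z\cap U)$ by at least $\theta\pi_Q/(2\beta)$. Summing over the selected subcubes gives $\sum\pi_Q\le2\beta/\theta^2$. The final set $Z$ therefore has $\nu(Z)\le2\beta^2\ell/\theta^2$. By (4), the number of selected subcubes is at most

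$$J=\frac{2\beta}{\theta^2\gamma u}=O_\alpha\!\left(\frac K{\gamma\ell}\right).$$

*Step 3: the set $G$.* Put $x$ in $G$ if there are at least $\theta/2$ bits $v$ such that $x\oplus v$ lies in $Z$ and has $v$ in its label. Each point of $Z$ is counted for $\ell$ points $x$, so

$$\nu(G)\le\frac{2\beta\ell}{\theta}\,\nu(Z)=O_\alpha(1/\ell).$$

By (4), this gives property 2.

Let $x\in Q_j$, and let $x\oplus v\in Z$ be an outer neighbour of $x$ that was labelled by $Q_i$. If $v$ were free in $Q_i$, then $x$ would lie in $\partial Q_i$, because $x\oplus v$ does. This is impossible when $i=j$, and contradicts separation when $i\ne j$. So $v$ belongs to the label.

It follows that every point of $Q_j$ with at least $\theta/2$ outer neighbours in $Z$ lies in $G$. A selected subcube is thus contained in $G$, and an unselected one has measure at most $\gamma u$ outside $G$. This is property 3.

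*Step 4: counting.* Let $\mathcal G$ consist of the sets $G$ obtained from all systems. The unordered set of selected subcubes determines $G$, since the additions to $Z$ can be replayed in the fixed order. There are $\lambda K$ subcubes with $a$ bits fixed to 1 and $b$ bits fixed to 0, where $\lambda=\binom nd$. Therefore

$$|\mathcal G|\le\sum_{i\le J}\binom{\lambda K}{i}\le\lambda^J(1+1/\lambda)^{\lambda K}\le\lambda^Je^K,$$

which is property 1. ∎

### 5.2 Counting the cells of one shell

*Proof of Theorem 9.* For the upper bound we start as in [2] and [5]. Given a family of the form $\mathcal B^\perp$, choose a minimal $\mathcal B=\{B_1,\dots,B_m\}$ that produces it. By minimality, for each $i$ some $a$-set $A_i$ misses $B_i$ and meets every other $B_j$. These pairs form an $(a,b)$-system that determines $\mathcal B^\perp$. So it suffices to count systems.

Take $\gamma=\log(d+2)/(8\log n)$, which is at most $1/8$ because $n\ge d+2$. Apply Proposition 10, and then apply Theorem 7 to each $G\in\mathcal G$ with $\Lambda=O_\alpha(K)$. This gives

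$$\log P(n,a,b)=O_\alpha\!\left(K\log(d+2)+K\,\frac{\log\binom nd\,\log n}{\ell\,\log(d+2)}\right).$$

The fraction is $O(\log(d+2))$ in both of the following cases.

- If $d\ge\sqrt\ell$, then $\log n\le2\log(d+2)$ and $\log\binom nd\le\ell\log n$. The fraction is at most $4\log(d+2)$.
- If $d<\sqrt\ell$, then $n\le2\ell$ and $\log\binom nd\le\sqrt\ell\log(2\ell)$. The fraction is at most $\log^2(2\ell)/\sqrt\ell=O(1)$.

For the lower bound we adapt the construction of [4]. For each $(a-1)$-subset $T$ of $[\ell-2]$, choose a point $y_T$ among the $d+2$ points outside $[\ell-2]$. Put $B_T=([\ell-2]\setminus T)\cup\{y_T\}$, and let $\mathcal B$ be the family of these sets.

For $y\notin[\ell-2]$, the set $T\cup\{y\}$ meets every $B_{T'}$ with $T'\ne T$, and it meets $B_T$ iff $y=y_T$. So $\mathcal B^\perp$ determines all the choices, and

$$\log P(n,a,b)\ge\binom{\ell-2}{a-1}\log(d+2)\ge\alpha^2K\log(d+2).\qquad∎$$

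Substituting in (3) gives the information carried by a shell.

**Corollary 11.** *Fix $c>0$. If $cn\le s\le(1-c)n$, then*

$$\log|\mathcal V_{n,s}|=\Theta_c\!\left(\binom{n-\lfloor s/2\rfloor}{\lceil s/2\rceil}\log n\right).$$

By Stirling's formula, these binomial coefficients peak near $s=(1-1/\sqrt5)n$, where they have order $\varphi^n/\sqrt n$. Their sum has order $\varphi^n$. Comparing with Theorem 4, the richest shell carries a share of order $1/\sqrt n$ of the information. Interference between shells costs only a constant factor.

Finally, let $I(n,r)$ be the number of maximal intersecting families of $r$-subsets of $[n]$.

**Corollary 12.** *For all $n\ge2r\ge4$,*

$$\log I(n,r)=\Theta\!\left(\binom{2r}{r}\log(n-2r+2)\right).$$

*Proof.* With $a=b=r$, a maximal intersecting family $\mathcal F$ satisfies $\mathcal F=\mathcal F^\perp$. So $I(n,r)\le P(n,r,r)$, and Theorem 9 gives the upper bound.

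The lower bound is the known construction (see [4] and [11]). For each partition of $[2r-2]$ into two halves $T$ and $T'$, choose a point $y\notin[2r-2]$ and take the sets $T\cup\{y\}$ and $T'\cup\{y\}$. The resulting family is intersecting. Two different such families have no common intersecting extension, because $T\cup\{y\}$ and $T'\cup\{y'\}$ are disjoint when $y\ne y'$. Hence

$$I(n,r)\ge(n-2r+2)^{\frac12\binom{2r-2}{r-1}},$$

and the exponent is at least $\frac18\binom{2r}r$. ∎

## 6 Conclusions

Section 4 showed that a point of the Hamming cube has $n^{\Theta(\varphi^n)}$ possible Voronoi cells, which fixes the logarithmic size of the hypothesis spaces of *CB2* and *VS-CBR* up to a constant factor. Section 5 did the same for a single shell of exemplars, and hence for maximal intersecting families. Two points emerge for the study of instance-based learners:

1. The length of a case base overstates its content. Up to $\varphi^{n+1}$ cases of $n$ bits each can be replaced by a description of $O(\varphi^n\log n)$ bits, and this order is best possible.
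2. Inclusions between hypothesis spaces say little without a count. For *VS-CBR*, a target with one relevant variable already gives a space whose logarithm has the full order $\varphi^N\log N$.

We have not determined the leading constant in Theorem 4, and we do not know whether the lower bound $2F_{n-4}\log n$ is asymptotically exact. Theorem 9 leaves open the case in which $a/b$ tends to zero or infinity. Our results also concern only the number of hypotheses, so the sample bounds they yield are upper bounds and need not be tight.
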